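\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mat{D}}
\newcommand{\Ka}{\mat{K}^{a}}
\newcommand{\pa}{\mat{p}^{a}}
\newcommand{\taub}{\bar{\tau}}
\newcommand{\phib}{\bar{\phi}}
\newcommand{\Rd}{R_{\mathrm{dif}}}
\newcommand{\Rbd}{\bar{R}_{\mathrm{dif}}}
\newcommand{\spn}{\operatorname{sp}}

\title{\bf A Short Proof of the Soundness of\\
Kernel-Based Stochastic Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Kernel-based stochastic factorization} (KBSF) replaces the model of
\emph{kernel-based reinforcement learning} (KBRL), which has one state per
sample transition, by a model on a chosen set of representative states.
Barreto, Precup, and Pineau justify the replacement with a theorem in two
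parts. The value functions of the two algorithms differ by at most a
computable quantity $\xi_v$, and $\xi_v$ is arbitrarily small when every
sampled state has a representative nearby and the kernel is narrow. We give a
short proof of each part, using no auxiliary model, no case analysis, and no
outside result beyond the Bellman equations. The second part requires a
hypothesis that the original proof uses but the original statement omits:
nearest representatives must be unique. We show that the statement is false
without it and identify the term that ties leave in $\xi_v$. We also prove
that the two value functions are close whether or not there are ties.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent that learns in a continuous state space has to generalize from
finitely many observed transitions. KBRL does so by turning the transitions
into the states of a finite Markov decision process \citep{ormoneit2002},
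which becomes expensive to solve as data accumulate. KBSF solves a smaller
process instead \citep{barreto2014}, and one would like to know that little is
lost in the exchange.

The main theorem of \citet{barreto2014} gives this assurance. It consists of
their Proposition~1, which bounds the error by a quantity $\xi_v$, and their
Proposition~3, which says that $\xi_v$ can be made as small as one wishes. The
original proof of the first passes through an intermediate decision process
and invokes theorems of \citet{whitt1978} and \citet{sorg2009}. The proof of
the second rests on two lemmas and runs for several pages. For each entry of
each transition matrix it divides the representative states into near and far
ones, and then, case by case, compares the contribution of the far states with
that of the near ones.

In this paper we show that both arguments can be much shorter. The error bound
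comes from subtracting one Bellman equation from another. To make the bound
small, no comparison between far and near states is needed. Two probability
vectors are never more than $1$ apart in total variation, so the
representatives other than the nearest contribute at most their total weight.
That weight tends to zero, and it also controls the remaining term of $\xi_v$.

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:sf} proves the
error bound. Section~\ref{sec:kbsf} proves that the bound can be made small
and settles what happens when a sampled state has several nearest
representatives. Section~\ref{sec:discussion} collects some consequences,
Section~\ref{sec:previous} traces the origin of the ideas we use, and
Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:back}

We write $\|\cdot\|_\infty$ for the maximum norm of a vector and for the
largest absolute row sum of a matrix, and
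$\spn(\mat{x})=\max_i x_i-\min_i x_i$. A matrix is \emph{stochastic} if its
rows are probability vectors. We use two elementary inequalities:
\begin{align}
|\max_a x_a-\max_a y_a| &\le \max_a|x_a-y_a|, \label{eq:max}\\
|(\mat{p}-\mat{p}')\mat{x}| &\le
\tfrac12\|\mat{p}-\mat{p}'\|_1\spn(\mat{x}). \label{eq:span}
\end{align}
In the second, $\mat{p}$ and $\mat{p}'$ are probability row vectors. It holds
because adding a constant to $\mat{x}$ changes neither side, so we may assume
that $\|\mat{x}\|_\infty=\spn(\mat{x})/2$.

\subsection{Markov Decision Processes}

A finite Markov decision process (MDP) has a discount factor
$\gamma\in[0,1)$ and, for each action $a$ in a finite set $A$, a stochastic
transition matrix $\mat{P}^a$ and a reward vector $\mat{r}^a$. Its optimal
value function $\mat{v}^*$ and its optimal action-value function $\mat{Q}^*$,
a matrix with columns $\mat{q}^a$ and entries $q^*_{ia}$, satisfy the Bellman
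equations \citep{puterman1994}
\[
\mat{q}^a=\mat{r}^a+\gamma\mat{P}^a\mat{v}^*,\qquad
\mat{v}^*=\Gamma\mat{Q}^*,
\]
where $\Gamma$ takes the maximum of each row. Values are expected discounted
sums of rewards. Hence, if all rewards lie in an interval of length $R$, all
entries of $\mat{Q}^*$ and $\mat{v}^*$ lie in an interval of length
$R/(1-\gamma)$.

\subsection{Kernel-Based Reinforcement Learning}

Let $\mathbb{S}\subseteq[0,1]^d$ be a state space, with distances measured in
a norm $\|\cdot\|$. The data are $n$ transitions $(s_i,a_i,r_i,\hat{s}_i)$,
with $s_i,\hat{s}_i\in\mathbb{S}$. Let $\mat{r}=(r_1,\dots,r_n)^{\top}$ and
$\Rd=\spn(\mat{r})$. Given a continuous function $\phi\ge0$ and a width
$\tau>0$, KBRL assigns to each $s\in\mathbb{S}$ and $a\in A$ the probability
row vector $\pa(s)\in\R^{1\times n}$ with entries
\[
p^a_l(s)=\frac{\phi(\|s-s_l\|/\tau)}{\sum_{k:\,a_k=a}\phi(\|s-s_k\|/\tau)}
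\quad\text{if } a_l=a,\qquad p^a_l(s)=0\quad\text{otherwise}.
\]
The definition presupposes that the denominators are positive, so $\pa$ is
continuous. KBRL's MDP $\hat{M}$ has states $\hat{s}_1,\dots,\hat{s}_n$. Row
$i$ of its transition matrix $\hat{\mat{P}}^a$ is $\pa(\hat{s}_i)$, and its
rewards are $\hat{\mat{r}}^a=\hat{\mat{P}}^a\mat{r}$. We denote its optimal
value functions by $\hat{\mat{v}}^*$ and $\hat{\mat{Q}}^*$.

\section{Stochastic Factorization}
\label{sec:sf}

Let $M$ be any MDP with $n$ states. Take stochastic matrices
$\D\in\R^{n\times m}$ and $\Ka\in\R^{m\times n}$ and vectors
$\bar{\mat{r}}^a\in\R^m$, for $a\in A$. The reduced MDP $\bar{M}$ has $m$
states, transition matrices $\Ka\D$, rewards $\bar{\mat{r}}^a$, and the same
discount factor. Its optimal value functions are $\bar{\mat{v}}^*$ and
$\bar{\mat{Q}}^*$, and $\mat{v}^*$ is approximated by
$\tilde{\mat{v}}=\Gamma\D\bar{\mat{Q}}^*$. Put
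\begin{align*}
\Delta_r&=\max_a\|\mat{r}^a-\D\bar{\mat{r}}^a\|_\infty, &
\Rbd&=\max_{a,j}\bar{r}^a_j-\min_{a,j}\bar{r}^a_j,\\
\Delta_P&=\max_a\|\mat{P}^a-\D\Ka\|_\infty, &
\sigma(\D)&=\max_i\,(1-\max_j d_{ij}).
\end{align*}
The first half of the theorem is the following bound
\citep[Proposition~1]{barreto2014}, which we obtain for action values at no
extra cost.

\begin{proposition}
\label{prop:bound}
Let $E=\max_{i,a}|(\mat{Q}^*-\D\bar{\mat{Q}}^*)_{ia}|$. Then
\begin{equation}
\label{eq:xi}
\|\mat{v}^*-\tilde{\mat{v}}\|_\infty\le E\le
\xi_v\equiv\frac{\Delta_r}{1-\gamma}
+\frac{\Rbd}{(1-\gamma)^2}\Big(\frac{\gamma}{2}\Delta_P+\sigma(\D)\Big).
\end{equation}
\end{proposition}

\begin{proof}
The first inequality is \eqref{eq:max}. Let $\mat{u}=\D\bar{\mat{v}}^*$. The
entries of $\bar{\mat{Q}}^*$, and so those of $\mat{u}$, lie in an interval of
length $L=\Rbd/(1-\gamma)$. Given $i$, let $d_{ik}$ be a largest entry in row
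$i$ of $\D$, and let $b$ be an optimal action in state $k$ of $\bar{M}$. Then
\[
0\le u_i-\tilde{v}_i\le\sum_j d_{ij}(\bar{v}^*_j-\bar{q}^*_{jb})
\le\sigma(\D)L,
\]
since an average of maxima is at least the maximum of the averages, and since
the term $j=k$ vanishes. Thus
$\|\mat{v}^*-\mat{u}\|_\infty\le E+\sigma(\D)L$. By the Bellman equations,
column $a$ of $\mat{Q}^*-\D\bar{\mat{Q}}^*$ is
\[
(\mat{r}^a-\D\bar{\mat{r}}^a)+\gamma(\mat{P}^a-\D\Ka)\mat{u}
+\gamma\mat{P}^a(\mat{v}^*-\mat{u}).
\]
Applying \eqref{eq:span} to the middle term, we get
$E\le\Delta_r+\gamma\Delta_PL/2+\gamma(E+\sigma(\D)L)$. Solving for $E$ gives
\eqref{eq:xi}, even with $\gamma\sigma(\D)$ in place of $\sigma(\D)$.
\end{proof}

The proof shows where $\sigma(\D)$ comes from. It pays for the difference
between $\D\Gamma\bar{\mat{Q}}^*$ and $\Gamma\D\bar{\mat{Q}}^*$, that is, for
exchanging an average with a maximum.

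\section{Kernel-Based Stochastic Factorization}
\label{sec:kbsf}

KBSF applies the reduction above to $M=\hat{M}$. It takes representative
states $\bar{S}=\{\bar{s}_1,\dots,\bar{s}_m\}\subseteq\mathbb{S}$, a second
kernel $\phib$ on $[0,\infty)$, and a width $\taub>0$. Row $j$ of $\Ka$ is
$\pa(\bar{s}_j)$, the rewards are $\bar{\mat{r}}^a=\Ka\mat{r}$, and
\[
d_{ij}=\frac{\phib(\rho_{ij}/\taub)}{\sum_k\phib(\rho_{ik}/\taub)},
\qquad\text{where }\rho_{ij}=\|\hat{s}_i-\bar{s}_j\|.
\]
Each $\bar{r}^a_j$ is an average of sampled rewards, so $\Rbd\le\Rd$.

We make the same assumptions on $\phib$ as \citet{barreto2014}: it is
non-increasing, and there are $C>0$, $\lambda\ge1$, and $B\ge0$ such that
$Ce^{-x}\le\phib(x)\le\lambda Ce^{-x}$ for $x\ge B$. Then $\phib$ is positive
and
\begin{equation}
\label{eq:decay}
\lim_{\taub\to0}\frac{\phib(y/\taub)}{\phib(x/\taub)}=0
\qquad\text{for }0\le x<y.
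\end{equation}
Indeed, for $x>0$ the ratio is eventually at most $\lambda e^{-(y-x)/\taub}$,
and for $x=0$ the denominator is constant while the numerator tends to zero.

\subsection{Theoretical results}

Let $\rho_i=\min_j\rho_{ij}$, let $N_i=\{j:\rho_{ij}=\rho_i\}$ index the
representatives nearest to $\hat{s}_i$, and let $t=\max_i|N_i|$. Thus $t=1$
means that there are no ties. We also write
\[
z_{ij}=\tfrac12\max_a\|\pa(\hat{s}_i)-\pa(\bar{s}_j)\|_1,\qquad
\eta=\max_i\sum_j d_{ij}z_{ij},\qquad
H=\frac{\Rd}{(1-\gamma)^2}.
\]
We can now prove the second half of the theorem
\citep[Proposition~3]{barreto2014}, in a form that covers every value of $t$.

\begin{proposition}
\label{prop:main}
Fix the sample transitions, $\phi$, $\tau$, and $\gamma$. For each
$\epsilon>0$ there is a $\delta>0$ with the following property. For every
$\bar{S}$ with $\max_i\rho_i<\delta$, and for all sufficiently small $\taub$,
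\begin{equation}
\label{eq:main}
0\le\xi_v-\Big(1-\frac1t\Big)\frac{\Rbd}{(1-\gamma)^2}<\epsilon.
\end{equation}
In particular, $\xi_v<\epsilon$ if each $\hat{s}_i$ has a unique nearest
representative.
\end{proposition}

\begin{proof}
Take $\nu\in(0,1)$ with $3H\nu<\epsilon$. By continuity there is a $\delta>0$
such that, for all $i$ and $a$, $\|\hat{s}_i-s\|<\delta$ implies
$\frac12\|\pa(\hat{s}_i)-\pa(s)\|_1\le\nu$. Let $\max_i\rho_i<\delta$. For
$j\notin N_i$ we have
$d_{ij}\le\phib(\rho_{ij}/\taub)/\phib(\rho_i/\taub)$, so by
\eqref{eq:decay} every sufficiently small $\taub$ satisfies
\begin{equation}
\label{eq:tail}
\sum_{j\notin N_i}d_{ij}\le\nu\qquad\text{for all }i.
\end{equation}
Since $z_{ij}\le\nu$ for $j\in N_i$ and $z_{ij}\le1$ always, it follows that
$\eta\le2\nu$.

Row $i$ of $\hat{\mat{P}}^a-\D\Ka$ is
$\sum_jd_{ij}(\pa(\hat{s}_i)-\pa(\bar{s}_j))$, so $\Delta_P\le2\eta$. Also
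$\hat{\mat{r}}^a-\D\bar{\mat{r}}^a=(\hat{\mat{P}}^a-\D\Ka)\mat{r}$, so
$\Delta_r\le\eta\Rd$ by \eqref{eq:span}. Together these two terms contribute
at most $(1-\gamma)H\eta+\gamma H\eta\le2H\nu$ to $\xi_v$. Finally, the
entries $d_{ij}$ with $j\in N_i$ are equal, are maximal in their row, and have
a sum in $[1-\nu,1]$. Hence $0\le\sigma(\D)-(1-1/t)\le\nu$, and the difference
in \eqref{eq:main} lies between $0$ and $3H\nu$.
\end{proof}

As in the original result, $\delta$ does not depend on $\bar{S}$ or $m$, while
the threshold for $\taub$ does. Appendix~\ref{app:width} gives the threshold
explicitly. The proof uses only that $\phib$ is positive, non-increasing, and
satisfies \eqref{eq:decay}. It therefore also covers the Gaussian kernel,
which violates the assumed lower bound $Ce^{-x}$.

\subsection{A closer look at ties}
\label{sec:ties}

\citet{barreto2014} state the conclusion $\xi_v<\epsilon$ without assuming
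$t=1$. The last step of their proof does assume it: that step applies their
Lemma~2 with $w=1$, which requires the nearest representative to be strictly
closer than the second nearest.

The assumption cannot be dropped. Let $\mathbb{S}=[0,1]$, let $\phi$ and
$\phib$ be positive multiples of $e^{-x}$, and let $\tau=1/2$. Take one action
and two transitions: from $1/4$ to itself with reward $0$, and from $3/4$ to
itself with reward $1$. For $0<h<1/4$ let
$\bar{S}=\{1/4\pm h,\ 3/4\pm h\}$, so that $\max_i\rho_i=h$. The largest entry
of each row of $\D$ occurs twice, so $\sigma(\D)\ge1/2$. The rewards of
$\bar{M}$ at the two outer representatives are $1/(1+e)$ and $e/(1+e)$.
Therefore
\[
\xi_v\ge\Rbd\,\sigma(\D)\ge\frac{e-1}{2(e+1)}>\frac15
\]
for every $h$ and every $\taub$, and no $\delta$ works for $\epsilon=1/5$.

The purpose of making $\xi_v$ small is to conclude that KBSF's value function
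is close to KBRL's. That conclusion is true with or without ties, as another
subtraction of Bellman equations shows.

\begin{proposition}
\label{prop:ties}
For every $\bar{S}$ and $\taub$ we have
$\|\hat{\mat{v}}^*-\tilde{\mat{v}}\|_\infty\le H\eta$. In particular, the
choices of $\delta$ and $\taub$ in the proof of Proposition~\ref{prop:main}
give $\|\hat{\mat{v}}^*-\tilde{\mat{v}}\|_\infty<\epsilon$ for every $t$.
\end{proposition}

\begin{proof}
Let $\mat{u}=\D\bar{\mat{v}}^*$ and
$G=\max_i\sum_jd_{ij}\max_a|\bar{q}^*_{ja}-\hat{q}^*_{ia}|$. By
\eqref{eq:max}, both $\|\tilde{\mat{v}}-\hat{\mat{v}}^*\|_\infty$ and
$\|\mat{u}-\hat{\mat{v}}^*\|_\infty$ are at most $G$. The Bellman equations
read $\bar{q}^*_{ja}=\pa(\bar{s}_j)(\mat{r}+\gamma\mat{u})$ and
$\hat{q}^*_{ia}=\pa(\hat{s}_i)(\mat{r}+\gamma\hat{\mat{v}}^*)$, so
\[
\bar{q}^*_{ja}-\hat{q}^*_{ia}
=\gamma\,\pa(\bar{s}_j)(\mat{u}-\hat{\mat{v}}^*)
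+\big(\pa(\bar{s}_j)-\pa(\hat{s}_i)\big)(\mat{r}+\gamma\hat{\mat{v}}^*).
\]
We have $\spn(\mat{r}+\gamma\hat{\mat{v}}^*)\le\Rd+\gamma\Rd/(1-\gamma)
=(1-\gamma)H$. By \eqref{eq:span}, then,
$|\bar{q}^*_{ja}-\hat{q}^*_{ia}|\le\gamma G+(1-\gamma)Hz_{ij}$ for all $a$.
Averaging over $j$ with weights $d_{ij}$ gives
$G\le\gamma G+(1-\gamma)H\eta$, that is, $G\le H\eta$. For the last claim,
recall that those choices give $\eta\le2\nu$ and $3H\nu<\epsilon$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof of the theorem is complete. We record here two by-products.

\subsection{KBSF's other guarantees}

At an arbitrary $s\in\mathbb{S}$, KBRL and KBSF give action $a$ the values
$\pa(s)(\mat{r}+\gamma\hat{\mat{v}}^*)$ and
$\pa(s)(\mat{r}+\gamma\tilde{\mat{v}})$. These differ by at most
$\gamma\min(\xi_v,H\eta)$, which implies Proposition~2 of
\citet{barreto2014}.

With fixed representative states and a model update at every step, the
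incremental version of KBSF maintains the model $\bar{M}$ of the data seen so
far. It values action $a$ at the current state $\hat{s}_i$ by
$(\D\bar{\mat{Q}})_{ia}$, where $\bar{\mat{Q}}$ is its current estimate of
$\bar{\mat{Q}}^*$. Since $E\le\xi_v$, this is within
$\xi_v+\max_{j,b}|\bar{q}_{jb}-\bar{q}^*_{jb}|$ of $\hat{q}^*_{ia}$. This is
their Proposition~4, with the factor $\gamma(2-\gamma)/2$ in front of
$\Delta_P$ reduced to $\gamma/2$.

\subsection{KBSF's configuration}

Suppose that $\phi$ and $\phib$ are positive multiples of $e^{-x}$. By the
triangle inequality,
$\pa(\bar{s}_j)\ge e^{-2\rho_{ij}/\tau}\pa(\hat{s}_i)$ entrywise, so
$z_{ij}\le1-e^{-2\rho_{ij}/\tau}\le2\rho_{ij}/\tau$. By Jensen's inequality,
\[
\exp\Big(\sum_jd_{ij}\frac{\rho_{ij}-\rho_i}{\taub}\Big)
\le\sum_jd_{ij}\,e^{(\rho_{ij}-\rho_i)/\taub}\le m,
\]
which is the familiar soft-minimum estimate
$\sum_jd_{ij}\rho_{ij}\le\rho_i+\taub\ln m$. Proposition~\ref{prop:ties} now
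gives
\[
\|\hat{\mat{v}}^*-\tilde{\mat{v}}\|_\infty\le
\frac{2\Rd}{(1-\gamma)^2}\cdot\frac{\max_i\rho_i+\taub\ln m}{\tau}.
\]
For these kernels it is thus enough that $\max_i\rho_i$ and $\taub\ln m$ be
small compared with $\tau$, however many transitions there are.

\section{Previous work}
\label{sec:previous}

The algorithm, the bound $\xi_v$, and the theorem are due to
\citet{barreto2014}, who build on their conference papers
\citep{barreto2011,barreto2012}. Our statement numbers and our remarks on the
original proof refer to the 2014 report. We have not compared them with the
text of its journal version \citep{barreto2016}. The proof of
Proposition~\ref{prop:main} keeps the report's two basic ideas, the continuity
of $\pa$ and the concentration of a narrow kernel, and also its identities for
the rows of $\hat{\mat{P}}^a-\D\Ka$ and for the rewards. What changes is that
the single estimate \eqref{eq:tail} replaces the entry-by-entry partitions,
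the case analysis, and the separate argument for $\sigma(\D)$.

Subtracting Bellman equations and solving for the error is a standard
technique, and we claim no novelty for it. Bounds of this kind go back at
least to \citet{whitt1978}, and the term $\sigma(\D)$ originates in the work
of \citet{sorg2009} on soft homomorphisms. \citet{pires2016} bound the policy
error for a general class of factored models by contraction arguments, and
they stress the role of commuting a factor with the maximum over actions.

Proposition~\ref{prop:ties} is a weighted relative of the classical bounds for
averagers \citep{gordon1995} and for state aggregation
\citep{tsitsiklis1996}. \citet{kveton2012} analyze a kernel-based method in
which each sampled state is assigned to a single representative.
\citet{li2025} extend the aggregation bound to soft assignments. Their bound
depends only on which assignment weights are positive, so it does not register
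the narrowing of a kernel that is positive everywhere.

\section{Conclusion}
\label{sec:conclusion}

The soundness of KBSF follows from one Bellman identity and from the fact that
a narrow kernel puts almost all its weight on the nearest representative
states. When these are unique, the bound $\xi_v$ can be made arbitrarily
small. When they are not, $\xi_v$ retains the term displayed in
\eqref{eq:main}, but the actual error can still be made arbitrarily small.
Because $\eta$ is computable from the data and is not penalized by ties, it
may be a useful objective for choosing the representative states and the
width $\taub$. We have not tested this.

\appendix

\section{Setting the kernel's width}
\label{app:width}

The proof of Proposition~\ref{prop:main} asks of $\taub$ only that
\eqref{eq:tail} hold. Under the assumptions of Section~\ref{sec:kbsf}, the
function $e^x\phib(x)$ lies in $[C,\lambda C]$ for $x\ge B$ and in
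$[\phib(B),e^B\phib(0)]$ for $0\le x\le B$. The ratio $c\ge1$ of its supremum
to its infimum is therefore finite, and
\[
d_{ij}\le\frac{\phib(\rho_{ij}/\taub)}{\phib(\rho_i/\taub)}
\le c\,e^{-(\rho_{ij}-\rho_i)/\taub}.
\]
Let $g$ be the smallest positive number among the differences
$\rho_{ij}-\rho_i$. (If there is none, the sums in \eqref{eq:tail} are empty
and every $\taub$ works.) Each sum in \eqref{eq:tail} is at most
$cm\,e^{-g/\taub}$, so it suffices to take
\[
\taub\le\frac{g}{\ln(cm/\nu)}.
\]

\end{document}
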